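# How Much Age-of-Information Does Decentralization Cost Under Perfect Carrier Sensing? A Tight Law for Independent Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminals that report status over a shared channel see only their own packets, whereas a centralized scheduler sees all of them. We determine the worst-case cost of this difference in average age-of-information (AoI). There are $N$ terminals with one-packet buffers on an error-free collision channel. Their arrival processes are mutually independent and have a known law, but are otherwise arbitrary. Carrier sensing is perfect: contention takes no time, while a transmission or a collision takes one slot. The worst-case ratio between the decentralized and the centralized optimum is exactly $1$ for $N\le2$, and it is $1+\Theta(1/\sqrt N)$ for $N\ge3$. The converse covers all protocols, and hence all index policies. Its order is attained by Bernoulli arrivals with periodic rates. For suitable constant, unequal rates, we prove a strictly positive but possibly very small gap for every $N\ge3$. The upper bound is achieved by a random access protocol with $N$ contention mini-slots.

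## I. Introduction

A monitor that acts on remote measurements needs them to be recent. The age-of-information [2] measures this by the time elapsed since the newest delivered status was generated. In an uplink, the information needed to minimize AoI is dispersed, because only a terminal knows whether it holds a new packet.

Jiang, Krishnamachari, Zhou and Niu [1] asked whether decentralized status update can nevertheless be universally near-optimal. They derived Whittle's index for Bernoulli arrivals and one-packet buffers. They then proposed index-prioritized random access (IPRA), in which terminals with a high index contend by carrier sensing. Their positive answer rests on simulations and on the observation that contention overhead vanishes as the sensing time shrinks. They left arbitrary and bursty arrivals as future work.

Vanishing overhead does not settle the question. Contention finds the terminal with the highest bid, but it reveals little about the losers, and the right decision may depend on them. This paper measures the loss that remains when contention is free. The benchmark is the true centralized optimum, and the worst case is taken over all independent traffic. We obtain the following results.

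- Two terminals lose nothing.
- For every $N\ge3$, there are constant Bernoulli rates at which all protocols are bounded away from the optimum.
- For large $N$, there is independent traffic on which all protocols lose a factor $1+\Omega(1/\sqrt N)$.
- On any independent traffic with a known law, a protocol loses at most a factor $1+O(1/\sqrt N)$.

### A. Related Work

Round robin is asymptotically optimal for fixed arrival rates [3], and the index-based access of [1] is developed further in [4]. Chen *et al.* [5] analyze age-based thinning in large symmetric networks with Bernoulli arrivals. Tripathi *et al.* [6] use idealized carrier sensing to imitate Max-Weight and obtain a factor of two for sources that sample at will. Zhu *et al.* [7] give lower bounds for access without feedback. We know of no earlier separation between the decentralized and centralized optimal AoI that survives perfect sensing.

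For centralized scheduling, a factor of four is known under Bernoulli arrivals [8], and a factor depending on the inter-arrival variance is known for more general arrivals [9]. These two works treat more general channel models than ours. Exactly optimal policies are known for synchronized arrivals [10]. Asymptotic results for restless bandits [11], [12] concern time-homogeneous Markov arms of which a fixed fraction is activated. Here one terminal is served per slot, and the arrivals need not be Markov or stationary.

Several ideas are borrowed. Following a private simulation resembles the method of Hong *et al.* [12] and the ex-ante relaxations of mechanism design [13]. Thinning by age gain appears in [1], [5]. Revealing terminals one at a time is a genie argument in the spirit of Molle [14]. The obstruction for three terminals is what Satterthwaite and Sonnenschein [15] call bossiness.

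## II. System Model and Problem Formulation

Time is divided into slots $t=1,2,\dots$. At the start of a slot, each of $N$ terminals receives at most one packet, which replaces the packet in its buffer. Arrivals are exogenous. The traffic is *independent* if the $N$ arrival sequences are mutually independent. Each sequence may have any law.

Let $A_n(t)$ be the arrival slot of the newest packet of terminal $n$. Let $G_n(t)$ be the arrival slot of its newest packet delivered by the end of slot $t$. Initially $A_n(0)=G_n(0)=0$. The AoI, the packet age and the *gain* are
$$h_n(t)=t-G_n(t)+1,\qquad a_n(t)=t-A_n(t)+1,\qquad d_n(t)=A_n(t)-G_n(t-1).$$
As in [1], the objective is
$$\Delta_\pi=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{n=1}^N\mathbb E[h_n(t)].$$

### A. Status Update Process

At most one terminal is served per slot, and serving $n$ sets $G_n(t)=A_n(t)$. A *centralized policy* chooses this terminal from all arrivals so far, possibly at random.

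In a *protocol*, every terminal chooses a backoff timer from a totally ordered set, or abstains. If the smallest timer is unique, its owner is served. If it is shared, the slot is lost to a collision. Everyone observes the smallest timer and whether the slot was idle, successful or collided. On success, everyone also learns the sender and the packet, which may carry an arbitrary header.

A timer may depend on the terminal's own arrivals so far, on past channel observations, and on private or common randomness. The traffic law is known to all. Contention time is not charged, which corresponds to the limit considered in [1, Theorem 4].

**Remark 1.** An *index policy* serves the terminal with the largest index, where each index depends on the terminal's own arrivals and the public history. Every such policy is a protocol: order the timers by decreasing index and then by identity. Our converses therefore apply to Whittle's policy and to Max-Weight. $\square$

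We use two elementary facts. First, for $k\le t$, at most $k$ terminals have AoI at most $k$ in slot $t$. Hence
$$\Delta_\pi\ge (N+1)/2. \tag{1}$$
Second, call the time since the previous arrival at the same terminal the *weight* of a packet. Say that the packet *waits* until its terminal is next served, even if it is overwritten in the meantime. Then
$$h_n(t)=a_n(t)+\text{total weight of the packets of $n$ still waiting after slot $t$}. \tag{2}$$
The term $a_n(t)$ does not depend on the policy.

### B. Price of Decentralization

Let $\Delta^{\rm c}$ and $\Delta^{\rm d}$ be the infima of $\Delta_\pi$ over centralized policies and over protocols, respectively. Clearly $\Delta^{\rm d}\ge\Delta^{\rm c}$. Define
$$\rho_N=\sup\ \Delta^{\rm d}/\Delta^{\rm c},$$
where the supremum is over independent traffic on $N$ terminals with $\Delta^{\rm c}<\infty$.

**Theorem 1.** *We have $\rho_1=\rho_2=1$. There are absolute constants $c,C>0$ such that, for every $N\ge3$,*
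$$1+\frac c{\sqrt N}\le\rho_N\le1+\frac C{\sqrt N}.$$

*Proof.* The case $N=1$ is trivial, and $N=2$ is Theorem 4. The upper bound follows from Theorem 5 and (1). Theorem 3 gives the lower bound for $N\ge N_0$. Theorem 2 gives $\rho_N>1$ for the finitely many remaining $N\ge3$, so one constant $c$ serves for all of them. ∎

## III. Limits of Contention and of Index Policies

### A. Constant Arrival Rates

We begin with the traffic model of [1].

**Theorem 2.** *Let $N\ge3$, and fix $\theta_1,\dots,\theta_N>0$ with $3/2<\theta_1/\theta_2<2$. For independent Bernoulli arrivals with rates $\lambda_n=\varepsilon\theta_n$ and all sufficiently small $\varepsilon>0$, we have $\Delta^{\rm d}>\Delta^{\rm c}$.*

*Proof.* There is a recurring situation in which terminal 1 must be served if terminal 3 has no new packet, and terminal 2 must be served if it has one. The order of the timers of terminals 1 and 2 cannot depend on that packet. See Appendix A for details. ∎

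**Remark 2.** The buffer is responsible for this gap. In the no-buffer model with Bernoulli arrivals [16], the ages are public, and the cost-to-go after a slot depends only on them and on who was served. Over any finite horizon, an optimal policy therefore serves the first terminal with a packet in a public ranking. This takes $N$ mini-slots. $\square$

### B. Bursts

The gap proved in Theorem 2 is tiny. Bursts make it grow with $N$.

**Theorem 3.** *There are absolute constants $c'>0$ and $N_0$ with the following property. For every $N\ge N_0$, there is traffic with*
$$\Delta^{\rm c}\le5N\qquad\text{and}\qquad\Delta^{\rm d}\ge\Delta^{\rm c}+c'\sqrt N .$$
*Its arrivals are independent across terminals and slots, with periodic probabilities in $\{0,\tfrac12,1\}$.*

*Proof.* Each of $\Theta(N)$ terminals joins a burst with probability $1/2$. The burst should be finished exactly when a later batch arrives, and the spare slots should be spent on other packets *before* the burst is served. A centralized scheduler knows the number of spare slots at once. A protocol must commit while this number is still uncertain by $\Theta(\sqrt N)$. See Appendix B for details. ∎

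## IV. Decentralized Policies

### A. Two Terminals

**Theorem 4.** *Let $N=2$. For any traffic and any centralized policy $\pi$, there is a collision-free protocol with three mini-slots whose ages are at most those of $\pi$ on every sample path. Its packet headers carry the sender's arrival history.*

*Proof.* Draw the randomness of $\pi$ from the common source, so that its decisions are known functions of the arrivals. Let $\ell$ be the last sender (terminal 1 initially), and let $o$ be the other terminal. Through slot $t-1$, the arrivals of $\ell$ are public and its newest packet has been delivered.

Terminal $o$ computes the decision of $\pi$ in slot $t$ under the hypothesis that $\ell$ has a new arrival. It uses mini-slot 1 if this decision is $o$, and mini-slot 3 otherwise. Terminal $\ell$ uses mini-slot 2 if it has a new arrival, and abstains otherwise.

If the hypothesis is true, any terminal chosen by $\pi$ is served. If it is false, $o$ is served and $\ell$ is already up to date. In both cases, any terminal served by $\pi$ is up to date after the slot. The claim follows by induction. ∎

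### B. Simulation-Guided Random Access

For general $N$, we keep the form of IPRA: terminals decide locally whether to contend, and a uniformly random contender wins. The rule for becoming a contender is different. Fix a centralized policy $\pi$ and put $b=\sqrt N$.

---

**Algorithm 1: Simulation-guided random access**

Initially every terminal $n$ is inactive and sets $B_n=0$. It privately samples the randomness of $\pi$ and fictitious arrival sequences for all other terminals. In slot $t$:

1. **Simulation.** Terminal $n$ runs $\pi$ on its own real arrivals and the fictitious ones. It has a *grant* if this run serves $n$.
2. **Thinning.** On a grant, let $e=A_n(t)-B_n$. The grant is ignored with probability $\min\{1,b/e\}$, taken as $1$ if $e=0$. Otherwise the terminal makes a *request*: it sets $B_n=A_n(t)$ and becomes or stays active.
3. **Contention.** A fresh common random permutation assigns the terminals to $N$ mini-slots. The first active terminal sends its newest packet and becomes inactive.
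4. **Reset.** With probability $1/N$, decided by a common coin, all terminals become inactive.

---

**Theorem 5.** *There is an absolute constant $K$ with the following property. For $N\ge2$, any independent traffic, any centralized policy $\pi$, any terminal $n$ and any horizon $T$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E[h_n(t)]\le\Big(1+\frac K{\sqrt N}\Big)\frac1T\sum_{t=1}^T\mathbb E[h_n^\pi(t)]+K\sqrt N .$$

*Proof.* The grants are independent across terminals and have total mean at most one per slot. They may be strongly correlated in time. Thinning removes more load when the load has larger variance, and resets prevent a persistent backlog. Together they keep the number of contenders at $O(\sqrt N)$ in root mean square. See Appendix C for details. ∎

**Remark 3.** Every terminal must know the traffic law and be able to run $\pi$. If a mini-slot lasts a fraction $\delta$ of a transmission, contention adds at most $N\delta$ to each slot. We have not optimized this overhead. $\square$

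## V. Conclusions

Under perfect carrier sensing and independent traffic with a known law, the question of [1] has the following answer. (a) Decentralized status update is universally near-optimal, with relative loss $O(1/\sqrt N)$, and no protocol or index policy improves this order in the worst case. (b) It is universally exactly optimal if and only if $N\le2$.

For constant Bernoulli rates, our converse shows only that the loss can be positive. Its true order for that traffic, and for stationary traffic in general, remains open.

## Appendix A: Proof of Theorem 2

In this appendix, the constants in $O(\cdot)$ depend only on $N$ and $\theta$, and $|x|$ is the sum of the entries of $x$. By (2), we may take the cost of a slot to be the total gain left after service. If a slot ends with $(a_n,d_n)$, the next decision sees $(1,d_n+a_n)$ after an arrival, and $(a_n+1,d_n)$ otherwise.

Let $V_\tau(a,d)$ be the minimum expected cost of $\tau$ slots, starting with a decision in state $(a,d)$. Let $U_\tau(a,d)$ be the minimum expected cost of the $\tau$ slots that follow a slot ending in $(a,d)$. Write $d^u$ for $d$ with entry $u$ set to zero, where $d^0=d$ represents a slot without service. The *regret* of action $u$ is
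$$|d^u|+U_{\tau-1}(a,d^u)-V_\tau(a,d)\ge0 .$$
By telescoping, the expected cost of any policy over $T$ slots equals $u_T:=U_T(\mathbf 1,0)$ plus the expected sum of its regrets.

Copying actions shows that $U_\tau$ is nondecreasing in $d$. Hence, when some gain is positive, a slot that clears no positive gain has regret at least $1$.

**Shadowing.** Let $a\ge a'$. From $(a,d)$, run an optimal reference policy started from $(a',0)$ on the same arrivals. Copy its action whenever it has a positive gain. Otherwise, serve any terminal with positive gain.

The real gains exceed the reference gains by at most $|d|+|a-a'|$ in total. Let $\sigma$ be the time needed for every terminal with $a_n\ne a_n'$ to receive a packet, and then for $2N$ consecutive slots to pass without arrivals. The two systems agree from time $\sigma$ on. If $a=a'$, then $\mathbb E\sigma=O(1)$ for small $\varepsilon$, so
$$0\le U_\tau(a,d)-U_\tau(a,0)\le O(|d|)\quad\text{uniformly in }\tau. \tag{3}$$

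**Lemma 1.** *Let $F(d)=\sum_{i<j}\min\{d_i,d_j\}$. For states with entries $O(1)$, uniformly in $\tau\ge N$,*
$$V_\tau(a,d)=F(d)+\Phi_\tau(a)+O(\varepsilon),$$
*where $\Phi_\tau$ does not depend on $d$.*

*Proof.* Put $\Phi_\tau(a)=\mathbb E\,U_{\tau-N}(a',0)$, where $a'$ is the vector of packet ages $N-1$ slots later. With probability $1-O(\varepsilon)$, nothing arrives in between. In that case the first $N$ slots cost at least $F(d)$, and serving in decreasing order of gain attains this cost and clears every gain.

Monotonicity now gives the lower bound. For the upper bound, serve the largest gain for $N$ slots and continue optimally. If something arrives, the cost of these slots and the remaining gains are $O(1)$, and (3) applies. ∎

With $d_0=0$, we have $|d^u|+F(d^u)-F(d)=\sum_j(d_j-d_u)^+$. Lemma 1 therefore gives the following fact for small $\varepsilon$.

$(*)$ In a state with entries $O(1)$ and $\tau\ge N+1$, any action with $d_u<\max_jd_j$ has regret at least $1/2$.

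**The critical states.** Consider a state with entries $O(1)$ in which
$$(a_1,d_1)=(1,2),\qquad(a_2,d_2)=(2,2),\qquad d_3=\kappa\in\{0,1\},$$
and all other gains are zero. Let $\tau\ge N+2$. Serving 1 and serving 2 have the same immediate cost. We compare their continuation costs according to the next arrivals.

- If nothing arrives, $(*)$ forces service of the remaining gain $2$. The two systems then coincide, so the difference is exactly zero.
- If only terminal 1 has an arrival, the difference is $F(1,2,\kappa)-F(3,0,\kappa)+O(\varepsilon)=1+\kappa+O(\varepsilon)$.
- If only terminal 2 has an arrival, it is $F(0,4,\kappa)-F(2,2,\kappa)+O(\varepsilon)=-(2+\kappa)+O(\varepsilon)$.
- If only one other terminal has an arrival, the gain vectors are permutations of each other, and the difference is $O(\varepsilon)$.
- Multiple arrivals have probability $O(\varepsilon^2)$, and the difference is then $O(1)$.

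Thus the cost of serving 1 minus the cost of serving 2 is
$$\varepsilon\big[(1+\kappa)\theta_1-(2+\kappa)\theta_2\big]+O(\varepsilon^2).$$
For small $\varepsilon$, this is negative when $\kappa=0$ and positive when $\kappa=1$. Fix such an $\varepsilon$. There is then $\eta\in(0,1/2]$, independent of $\tau$, such that every action other than serving terminal $1+\kappa$ has regret at least $\eta$.

**Reaching the critical states.** Consider the following two arrival patterns of length $2N+2$, indexed by $\kappa$:

1. There are no arrivals for $N$ slots.
2. Terminals $N,N-1,\dots,1$ receive one packet each, in consecutive slots.
3. Terminals 2 and 3 receive a packet.
4. Terminal 1 receives a packet, and terminal 3 does so if $\kappa=1$.

Suppose every regret along a pattern is below $\eta$. Then step 1 clears all gains, and each packet of step 2 is served at once. In step 3, terminals 2 and 3 have gains $2$ and $3$, so terminal 3 is served. Step 4 produces the critical state, and terminal $1+\kappa$ is served.

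Now fix the past and all randomness of a protocol. Terminals 1 and 2 have the same information under both patterns, so they choose the same final timers. It is impossible that 1 wins under one pattern and 2 wins under the other. At least one pattern therefore incurs regret at least $\eta$.

Each pattern has probability at least some $p>0$, independently of the past. Put $\bar a=N^{-1}\sum_n1/\lambda_n$. Summing over disjoint blocks gives
$$N(\Delta^{\rm d}-\bar a)\ge\limsup_{T\to\infty}\frac{u_T}T+\frac{p\eta}{2N+2}. \tag{4}$$

**Comparison with $\Delta^{\rm c}$.** Round robin shows that $u_T$ grows at most linearly. Hence $u_T-u_{T-1}$ is bounded along an infinite sequence of $T$. This difference bounds the expected last-slot cost of a $T$-optimal policy.

For such a $T$, shadow that policy, restarted from $(\mathbf 1,0)$, in successive blocks of $T$ slots. Define $\sigma$ as above, but require an arrival at every terminal. Let $e_k=\mathbb E(|a|+|d|)$ at the start of block $k$. The block costs at most $u_T+e_k\mathbb E\sigma$, and
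$$e_{k+1}\le N\bar a+(u_T-u_{T-1})+e_k\Pr\{\sigma>T\}.$$
So $e_k$ is bounded uniformly in $k$ and in large $T$ from the sequence. It follows that $N(\Delta^{\rm c}-\bar a)\le\limsup_T u_T/T$. Together with (4), this proves the theorem. ∎

## Appendix B: Proof of Theorem 3

**The traffic.** Let $m$ be the largest multiple of $20$ with $2m\le N$. We take $N$ large, so that $N\le3m$. Choose disjoint groups $\mathcal A$ and $\mathcal B$ of $m$ terminals each. The period is $6m$, and the slots of a period are labeled $-4m,\dots,2m-1$.

- *Preparation packets* arrive at $\mathcal A$ in slot $-13m/4$, and at all other terminals in slot $-3m$.
- Every terminal of $\mathcal A$ receives *main packets* in slots $0$ and $m$.
- Every terminal of $\mathcal B$ independently receives a main packet in slot $0$ with probability $1/2$.

Let $J$ be the number of main packets at $\mathcal B$. Put $\beta=3m$ and $\gamma=m/4$. The main packets of $\mathcal B$ have weight $\beta$. Those of $\mathcal A$ have weights $\beta+\gamma$ and $m$. By (2), the cost is the sum over packets of weight times waiting time.

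**A centralized policy.** Serve the preparation packets heaviest first. This finishes before slot $0$. It also minimizes their waiting weight in every slot, because for each $w$ it serves a packet of weight at least $w$ whenever one is waiting.

From slot $0$, serve $x^*=m-J$ terminals of $\mathcal A$ and then the $J$ packets of $\mathcal B$. From slot $m$, serve the other $J$ terminals of $\mathcal A$ and then the first $x^*$ again. All ages stay at most $10m\le5N$. The main packets cost
$$\beta\binom{m+J}2+\gamma\Big[\binom m2+J^2\Big]+m\binom m2. \tag{5}$$

For any other schedule, let $E$ be the cost that the main packets of a period incur in the $3m$ slots starting at slot $0$, minus (5). Let $x_0$ be the number of terminals of $\mathcal A$ served in slots $0,\dots,0.55m-1$. Call $J$ *typical* if $0.49m\le J\le0.51m$.

**Lemma 2.** *Always $E\ge-m^3$. If $J$ is typical, then $E\ge m^2|x_0-x^*|/100$.*

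*Proof.* Suppose that slots $0,\dots,m-1$ serve $x$ terminals of $\mathcal A$ and leave $y$ packets of $\mathcal B$ waiting. Then $z=m-x-(J-y)\ge0$ of these slots clear no main packet, and $x-x^*=y-z$. Write the sum of the first service slots of those $x$ terminals as $\binom x2+I$, with $I\ge0$.

From slot $m$ on, heaviest-first minimizes the cost of the main packets and finishes by slot $3m$. It serves $m-x$ terminals of weight $\beta+\gamma+m$, then $y$ of weight $\beta$, and then $x$ of weight $m$. The total cost is therefore at least
$$\beta\Big[\binom{m+J}2+z(J+z)\Big]+\gamma\Big[\binom m2+I+(m-x)^2\Big]+m\Big[\binom m2+xy\Big].$$
The three brackets bound the total waiting times of all slot-$0$ packets, of the slot-$0$ packets of $\mathcal A$, and of the slot-$m$ packets, respectively. Subtracting (5) and using $m-x=J+z-y$ gives
$$E\ge\gamma I+\beta Jz+2\gamma J(z-y)+mxy .$$
In particular, $E\ge-m^3$.

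Let $J$ be typical. If $z\ge y$, then $E\ge\gamma I+\beta J(z-y)$. If $y>z$, then $x\ge0.49m$ and $E\ge\gamma I+(mx-2\gamma J)(y-z)$. In both cases,
$$E\ge\frac m4I+\frac{m^2}5|x-x^*| .$$
If $x_0\ge x^*$, the claim follows from $x\ge x_0$. Otherwise $x_0<0.51m$, and
$$I\ge(x-x_0)(0.55m-x_0)\ge0.04m(x-x_0).$$
The triangle inequality then gives the claim. ∎

**Lemma 3.** *For every protocol and large $m$, with probability at least $1/2$, $J$ is typical and $|x_0-x^*|>\sqrt m/10$.*

*Proof.* Condition on all randomness of the protocol and on all arrivals before slot $0$. Only the $m$ fair arrival bits of $\mathcal B$ remain unknown. We reproduce slots $0,\dots,0.55m-1$ by querying these bits one at a time.

Given the channel history, each unqueried terminal of $\mathcal B$ has two candidate timers, one for each value of its bit. Abstention counts as $\infty$. Let its *value* be the smaller candidate. All other terminals are *known*, and their value is their actual timer.

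Within a slot, let $w$ be the current smallest value, and apply the first rule that fits.

1. If $w=\infty$, the slot is idle.
2. If at least two known terminals have value $w$, the slot is a collision at $w$.
3. If an unqueried terminal has value $w$, query it and start again.
4. Otherwise exactly one terminal has timer $w$, and it is served. It is known, so its header is determined.

This procedure reproduces the complete channel history, and hence $x_0$.

Call a query a *hit* if the revealed timer equals $w$. Each query is a hit with conditional probability at least $1/2$. After a hit, $w$ stays fixed for the rest of the slot. A slot therefore contains at most two hits, and a slot with a hit serves no terminal of $\mathcal A$.

Suppose the procedure ends after at most $m/2$ queries. Given their answers, $x_0$ is fixed, and $J$ is a constant plus the sum of at least $m/2$ fair bits. Each value of $J$ then has probability at most $\sqrt{2/m}$. The conditional probability of $|x_0-x^*|\le\sqrt m/10$ is thus at most
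$$(\sqrt m/5+1)\sqrt{2/m}<1/3 .$$

By the Azuma–Hoeffding inequality, the probability that more than $m/2$ queries are made with fewer than $m/5$ hits is $e^{-\Omega(m)}$. With at least $m/5$ hits, at least $m/10$ slots contain a hit, so $x_0\le0.45m$. For typical $J$, this gives $x^*-x_0\ge0.04m>\sqrt m/10$. Finally, $J$ is atypical with probability $e^{-\Omega(m)}$. A union bound completes the proof. ∎

Lemmas 2 and 3 give
$$\mathbb E[E]\ge m^{5/2}/2000-m^3e^{-\Omega(m)}$$
in every period. No protocol does better than the centralized policy on the preparation packets. Dividing by the period $6m$ and by $N\le3m$ gives an AoI gap of $\Omega(\sqrt N)$. ∎

## Appendix C: Proof of Theorem 5

Here $K$ denotes absolute constants that may change from line to line.

Because the traffic is independent, each private run of $\pi$ has the law of a real run. The grant probabilities in any slot therefore sum to at most one. The request processes are mutually independent, and they do not depend on the permutations or the resets.

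Let $\tilde G_n(t)$ be the value of $G_n(t)$ in the private run of terminal $n$. Condition on this run and consider its last grant up to slot $t$. That grant leaves an expected difference $e\min\{1,b/e\}\le b$, so
$$\mathbb E[\tilde G_n(t)-B_n(t)]\le b. \tag{6}$$

**Lemma 4.** *Let $I$ be an interval of at most $N$ slots, and let $Z_j$ be the number of requests of terminal $j$ in $I$. Then $Z_j\le b+2$. Moreover, with sums over any set of terminals,*
$$\sum_j\mathbb EZ_j\le|I|+2b-\frac1{2b}\sum_j\mathbb EZ_j^2 .$$

*Proof.* Suppose that a terminal makes $r$ requests in $I$, with values $e_1,\dots,e_r$ in step 2. Each $e_i$ exceeds $b$. The packet of the second request arrived after the first request, and hence inside $I$. It follows that $\sum_{i\ge3}e_i\le N=b^2$. This gives $r\le b+2$ and, by Cauchy–Schwarz,
$$\sum_i\frac b{e_i}\ge\frac{((r-2)^+)^2}b .$$

The expected number of ignored grants is $\mathbb E\sum_{\text{grants}}\min\{1,b/e\}$, which is at least $\mathbb E\sum_ib/e_i$. Since the expected total number of grants is at most $|I|$,
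$$\sum_j\mathbb EZ_j+\frac1b\sum_j\mathbb E\big((Z_j-2)^+\big)^2\le|I| .$$
The claim follows from $r^2\le2((r-2)^+)^2+4r$ and $\sum_j\mathbb EZ_j\le b^2$. ∎

Fix a terminal $n$. Let $Z_j(k)$ count the requests of $j$ in $(t-k,t]$, and define
$$\Lambda_t=\max_{0\le k\le N}\Big(\sum_{j\ne n}Z_j(k)-k\Big).$$

**Lemma 5.** *For every $t$, $\mathbb E\Lambda_t^2\le Kb^2$.*

*Proof.* All sums over $j$ exclude $n$. We use the following case of Móricz's inequality [17, Theorem 1]. If $S_0=0$ and $\mathbb E|S_l-S_k|^6\le(g(l)-g(k))^3$ for all $k<l\le k^*$, with $g$ nondecreasing, then
$$\mathbb E\max_{k\le k^*}|S_k|^6\le K(g(k^*)-g(0))^3 .$$

Fix $k^*\le N$ and condition on the requests. Let $S_k=\sum_j\xi_jZ_j(k)$, with independent random signs $\xi_j$, and let $g(k)=\sum_jZ_j(k^*)Z_j(k)$. Since each $Z_j(\cdot)$ is nondecreasing, Khintchine's inequality gives
$$\mathbb E_\xi|S_l-S_k|^6\le15\Big(\sum_j(Z_j(l)-Z_j(k))^2\Big)^3\le15(g(l)-g(k))^3 .$$
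Put $v(k)=\sum_j\mathbb EZ_j(k)^2$. Symmetrization [18, Lemma 2.3.6] and Móricz's inequality yield
$$\mathbb E\max_{k\le k^*}\Big|\sum_j\big(Z_j(k)-\mathbb EZ_j(k)\big)\Big|^6\le K\,\mathbb E\Big(\sum_jZ_j(k^*)^2\Big)^3\le K\big(v(k^*)+b^2\big)^3. \tag{7}$$
The last step uses independence and $Z_j\le b+2$.

The function $v$ is nondecreasing. Let $M_i$ be the maximum absolute centered sum over all $k\le N$ with $v(k)\le2^ib^2$. By (7), $\mathbb EM_i^6\le K8^ib^6$. Lemma 4 gives
$$\Lambda_t\le2b+M_0+\sum_{i\ge1}(M_i-2^{i-2}b)^+ .$$
Since $((M-y)^+)^2\le M^6/y^4$, the $i$th summand has $L^2$ norm at most $K2^{-i/2}b$. Summing the norms proves the lemma. ∎

Write $\mathbb E_n$ and $\Pr_n$ for conditioning on the arrivals and private randomness of terminal $n$. Say that a request in slot $t$ *succeeds* if its terminal is served in one of the slots $t,\dots,t+N-1$ before any intervening reset. Otherwise it *fails*. Let $w\ge0$ be such that the terminal next becomes inactive in slot $t+w$.

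**Lemma 6.** *Every request of terminal $n$ satisfies $\mathbb E_nw\le Kb$ and $\Pr_n\{\text{failure}\}\le K/b$. Given all request processes and everything before its slot, it fails with probability at most $4/5$.*

*Proof.* Let $Q_u$ be the number of contenders in slot $u$. Let $\ell_u$ be the number of slots since the last reset or the start, including slot $u$. One contender leaves in every slot that has any, so
$$Q_u\le\max_{1\le k\le\ell_u}\big(\#\{\text{requests in }(u-k,u]\}-k+1\big).$$
Splitting the interval into blocks of $N$ slots gives
$$Q_u\le\bar Q_u:=1+\sum_{i\ge0:\ iN<\ell_u}(\Lambda_{u-iN}+b+2).$$
The resets are independent of the requests, and $\Pr\{\ell_u>iN\}\le e^{-i}$. The variables $\Lambda$ do not involve terminal $n$. Lemma 5 and Minkowski's inequality therefore give $\mathbb E_n\bar Q_u^2\le Kb^2$.

Condition on all requests and resets, which determine every $\bar Q_u$. In slot $u$, an active terminal wins with probability at least $1/\bar Q_u$. Let $\hat Q$ be the average of $\bar Q_t,\dots,\bar Q_{t+k-1}$. The conditional probability of $w\ge k$ is at most
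$$\exp\Big(-\sum_{u=t}^{t+k-1}1/\bar Q_u\Big)\le e^{-k/\hat Q}\le\hat Q^2/k^2 .$$
Hence $\Pr_n\{w\ge k\}\le Kb^2/k^2$, and so $\mathbb E_nw\le Kb$.

A reset removes the terminal with probability at most $\mathbb E_n(w+1)/N$. Also, $\Pr_n\{w\ge N\}\le\mathbb E_nw/N$. Together these give the bound $K/b$.

For the last claim, no reset occurs in $N-1$ given slots with probability at least $1/e$. In that case the terminal wins within $N$ slots with probability at least $1-1/e$. The product exceeds $1/5$. ∎

**From requests to ages.** For $1\le s\le T+1$, let $c(s)$ be the first slot with $G_n\ge s$, and let $\varphi(s)$ be the first slot with $B_n\ge s$. Cap both at $T+1$. Counting pairs $(s,t)$ gives
$$\sum_{t=1}^T(t-G_n(t))=\sum_{s=1}^T(c(s)-s),\qquad\sum_{t=1}^T(t-B_n(t))=\sum_{s=1}^T(\varphi(s)-s)=:H. \tag{8}$$

Put $\psi(s)=\min\{\varphi(s)+N,\,T+1\}$, and write $\psi^i$ for its iterates. For $i=0,1,\dots$, let *attempt* $i$ be the request in slot $\varphi(\psi^i(s))$. If that slot is $T+1$, declare the attempt successful.

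Each attempt is resolved before the next real request in this sequence. If attempt $0$ succeeds, then $c(s)\le\varphi(s)+w$. If attempt $i$ succeeds, then $c(s)\le\psi^{i+1}(s)$. By Lemma 6,
$$\mathbb E_n[c(s)]-\varphi(s)\le Kb+\frac Kb\sum_{i\ge1}\Big(\frac45\Big)^{i-1}\big(\psi^{i+1}(s)-s\big). \tag{9}$$

To sum over $s$, set $s_0=1$, $s_j=\psi(s_{j-1})$ and $L_j=s_j-s_{j-1}$. The sequence $s_j$ reaches $T+1$ and stays there. For $s_{j-1}\le s<s_j$, monotonicity gives $\psi(s)\ge s_j$ and $\psi^i(s)\le s_{j+i}$. Therefore
$$\sum_{s=1}^T(\psi^i(s)-s)\le\sum_jL_j(L_j+\dots+L_{j+i})\le(i+1)\sum_jL_j^2,$$
while
$$\frac12\sum_jL_j^2\le\sum_{s=1}^T(\psi(s)-s)\le H+NT .$$
Summing (9) over $s$ and using (8) and $N=b^2$, we obtain
$$\sum_{t=1}^T\mathbb E[t-G_n(t)]\le\Big(1+\frac Kb\Big)\mathbb EH+KbT .$$
Finally, (6) gives $\mathbb EH\le\sum_{t=1}^T\mathbb E[h_n^\pi(t)-1]+bT$. This proves the theorem. ∎
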